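\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,sort]{natbib}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\bar\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Minimax Trade-off between Environment Error\\ and Policy Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much an estimate of the environment helps in offline policy learning over a given class. With $N$ observations and an estimate of error $\delta$, the minimax entropy-regularized regret at temperature $\lambda$ is governed by $\sup_r\{\delta\,\omega_{\lceil N\delta^2\rceil}(r)-\lambda r^2\}$, where $\omega_m$ is the local Rademacher complexity of the class on $m$ points. Our upper and lower bounds hold for each convex class of policies bounded away from zero, and for every class when $\lambda=0$. They agree up to constants if $\lambda\le N^{-1/2}$ or a growth condition holds, and otherwise up to a polylogarithmic factor. For H\"older classes with entropy exponent $p>2$, the rate is $\min\{\delta^2/\lambda,\ \delta^{1-2/p}N^{-1/p}\}$.
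\end{abstract}

\section{Introduction}

A decision maker who learns a personalized policy from logged data often also has a model of the environment, such as a fitted outcome regression together with a description of the population. One option is to trust the model and optimize against it. Another is to maximize an importance-weighted estimate of the policy value. The first inherits the error of the model, and the second suffers from the size of the policy class. We ask what the best combination of the two can achieve.

Regret of order $N^{-1/2}$ is well understood for classes of VC type \citep{kitagawa2018,athey2021}, and faster rates are available under further conditions \citep{luedtke2020} or with regularization \citep{zhao2024,zhao2026}. Orthogonal statistical learning \citep{foster2023} covers larger classes, but its leading term is still a learning rate of the whole class at sample size $N$. The work closest to ours is \citet{bibaut2026}, who propose that a learnable environment can compensate for a non-Donsker policy class. They search along a natural gradient flow, and their Theorem~1 bounds the regularized regret by an empirical process term, argued to be $O_P(N^{-1/2})$, plus products of an environment error and a policy error. That theorem assumes an interior stationary point, leaves the policy error of the output unbounded, and has no matching lower bound. Related questions have been studied in other settings. \citet{hu2022} and \citet{hu2023} give sample complexities that depend jointly on a class containing the truth and a class of tests or benchmarks. \citet{balakrishnan2023}, \citet{gu2026} and \citet{hu2026} ask when products of nuisance errors are optimal for estimating a scalar parameter.

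We replace the product of errors by the minimax rate, class by class. An environment estimate with error $\delta$ turns out to have two effects: it multiplies the complexity of the policy class by $\delta$, and it changes the sample size at which that complexity is measured from $N$ to $m=\lceil N\delta^2\rceil$. Our bound has no additive $N^{-1/2}$ term and needs no assumption on metric entropy or stationarity. The lower bound applies to every estimator with values in the class.

The estimator takes a trust-region step, computed in the estimated environment, from each of about $e^m$ anchor policies. It compares the resulting policies on fresh data and selects their number on a further split. This design is adapted from the aggregation of leaders of \citet{rakhlin2017}, who fit least squares in each cell of a net. Here the environment estimate chooses the leaders, and its accuracy determines how many are needed.

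The main step in the upper bound is to show that a subclass with $e^{O(m)}$ members is, under any distribution, no more complex than the full class is on $m$ points. We prove this by a Gaussian comparison, which avoids the logarithm lost by an entropy integral. The covering estimate that enters the comparison is a local, vector-valued version of a theorem of \citet{rudelson2006}, which we derive with the disambiguation argument of \citet{alon2021}.

Two limitations remain. For $\lambda\gg N^{-1/2}$ and classes that fail our growth condition, the bounds can differ by a factor $\log^4(e+\lambda\sqrt N)$. Also, the estimator examines exponentially many policies, so the result is statistical and not computational.

\section{Setup}

The data are independent copies of $(X,A,Y)\in\cX\times[K]\times[0,1]$ with law $P$. The context $X$ has law $q_X$, the action is drawn from a known logging policy with $\pi_b(a\mid x)\ge\beta>0$, and $Q(a,x):=\E[Y\mid A=a,X=x]$. We write $\pi(x)$ and $Q(x)$ for the corresponding vectors in $\mathbb R^K$, and $|\cdot|$ for the Euclidean norm. For an environment $q$, a temperature $\lambda\in[0,1]$ and a policy class $\Pi$, let
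\begin{align}
J_\lambda(q,\pi)&:=\int\bigl\{\langle Q(x),\pi(x)\rangle-\lambda H(\pi(x))\bigr\}\,dq_X(x),
&H(u)&:=\sum_a u_a\log u_a,\\
\pi_\star&\in\argmax_{\pi\in\Pi}J_\lambda(q,\pi),
&R(\pi)&:=J_\lambda(q,\pi_\star)-J_\lambda(q,\pi).
\end{align}
Thus $R$ is the soft regret of \citet{bibaut2026}, and it is the usual regret when $\lambda=0$.

If $\lambda>0$, we assume that $\Pi$ is convex and that $\pi(a\mid x)\ge\tau>0$ throughout $\Pi$. Remark~\ref{rem:floor} removes this floor from the upper bound. If $\lambda=0$, the class is arbitrary and we read $\delta^2/\lambda$ as $\infty$. Positive constants $c,C$ may change from line to line and depend only on $K$, $\beta$ and, when $\lambda>0$, on $\tau$. As is customary, we assume that the maximizers we use exist and that they and all suprema are measurable.

For a probability measure $\mu$ on $\cX$, put $\|h\|_\mu:=(\int|h|^2d\mu)^{1/2}$, and define the $L^4(\mu)$ norm likewise. We identify a tuple $\bx\in\cX^k$ with its empirical measure. A \emph{pilot} is a pair $\hat q=(\hat q_X,\hat Q)$ consisting of a context law and a mean reward function with values in $[0,1]^K$. Its error is
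\begin{equation}
\err(q,\hat q):=\Bigl\|\frac{dq_X}{d\hat q_X}-1\Bigr\|_{\hat q_X}+\|Q-\hat Q\|_{\hat q_X},
\end{equation}
taken to be infinite if the density does not exist. When the context law is known, this is the regression error of $\hat Q$. Following the structure-agnostic formulation of \citet{balakrishnan2023}, we treat the pilot as fixed and study
\begin{equation}
\mathcal R_N(\delta,\lambda):=\sup_{\hat q}\ \inf_{\hat\pi}\ \sup_{q:\,\err(q,\hat q)\le\delta}\E R(\hat\pi).
\end{equation}
The infimum is over $\Pi$-valued estimators based on $\hat q$ and $3N$ observations. Throughout, $N^{-1/2}\le\delta\le1$ and $m:=\lceil N\delta^2\rceil$, so that $N\delta^2\le m\le\min\{2N\delta^2,N\}$.

\section{Effective policy complexity and trust-region path}

\begin{definition}[Effective policy complexity]
Let $\sigma_1,\sigma_2,\dots$ be independent and uniform on $\{\pm1\}^K$. The local Rademacher complexity of $\Pi$ on $k$ points is
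\begin{equation}
\omega_k(r):=\sup_{\bx\in\cX^k}\ \sup_{B}\ \E\sup_{\pi\in B}\frac1k\sum_{i=1}^k\langle\sigma_i,\pi(x_i)\rangle,
\end{equation}
where $B$ ranges over the nonempty subsets of $\Pi$ with $L^2(\bx)$ diameter at most $r$. The effective complexity and its envelope of order $\alpha\in(0,1]$ are
\begin{equation}
\cC(\lambda):=\sup_{r\ge0}\bigl\{\delta\,\omega_m(r)-\lambda r^2\bigr\},
\qquad
\cC_\alpha(\lambda):=\sup_{0<s\le1}s^{1-\alpha}\,\cC(s\lambda).
\end{equation}
\end{definition}

\begin{remark}
Detecting a reward perturbation of size $\delta$ at one context takes about $\delta^{-2}$ observations. The data can therefore correct the pilot at about $N\delta^2$ contexts, which explains the choice of $m$.
\end{remark}

\begin{remark}\label{rem:growth}
For convex $\Pi$, shrinking $B$ towards one of its members gives
\begin{equation}\label{eq:scale}
\omega_k(sr)\ge s\,\omega_k(r),\qquad\text{and hence}\qquad s\,\cC(s\lambda)\le\cC(\lambda),\qquad 0<s\le1.
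\end{equation}
So $\cC(s\lambda)$ never grows faster than $1/s$ as $s$ decreases. The \emph{growth condition} is that $\cC_\alpha(\lambda)=O(\cC(\lambda))$ for some fixed $\alpha>0$, which asks for a slightly smaller exponent.
\end{remark}

\begin{definition}[Trust-region path]
For $\kappa\ge0$, choose at most $e^\kappa$ anchors in $\Pi$ whose covering radius $\rho_\kappa$ for $\Pi$ in $L^2(\hat q_X)$ is at most twice the infimum over such choices. From each anchor $\bar\pi$, move to
\begin{equation}
T_\kappa(\bar\pi)\in\argmax\bigl\{J_\lambda(\hat q,\pi):\ \pi\in\Pi,\ \|\pi-\bar\pi\|_{\hat q_X}\le\rho_\kappa\bigr\}.
\end{equation}
Let $F_\kappa$ be the set of policies so obtained. We call $\kappa\mapsto F_\kappa$ the trust-region path.
\end{definition}

\begin{remark}
At $\kappa=0$ the path consists of the plug-in policy, and as $\kappa$ grows it fills out $\Pi$. Under the floor $\tau$, the norm $\|\cdot\|_{\hat q_X}$ is equivalent to the Fisher norm. The map $T_\kappa$ is then a functional analogue of the trust-region form \citep{schulman2015} of a natural policy gradient step \citep{kakade2001}.
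\end{remark}

\section{Cross-fitted minimax policy estimator}

Like \citet{bibaut2026}, we use three independent splits of size $N$, with empirical measures $P_N^{-1}$, $P_N^0$ and $P_N^1$. For $j\in\{0,1\}$, let
\begin{equation}
\widehat J^{\,j}(\pi):=P_N^j\Bigl\{\frac{\pi(A\mid X)}{\pi_b(A\mid X)}\,Y-\lambda H(\pi(X))\Bigr\}.
\end{equation}
Algorithm~\ref{alg:main} defines the estimator. It does not use $\delta$ or $\alpha$. All expectations below are conditional on the pilot.

\begin{algorithm}[t!]
\caption{Cross-fitted policy learning along the trust-region path}
\label{alg:main}
\begin{algorithmic}[1]
\Require Splits $P_N^{-1},P_N^0,P_N^1$, and the set $\mathcal K$ of powers of two in $[1,2N)$
\State Fit a pilot $\hat q$ by any method, using $P_N^{-1}$ and any external information.
\State For each $\kappa\in\mathcal K$, form $F_\kappa$ and compute $\hat\pi_\kappa\in\argmax_{\pi\in F_\kappa}\widehat J^{\,0}(\pi)$.
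\State Choose $\hat\kappa\in\argmax_{\kappa\in\mathcal K}\widehat J^{\,1}(\hat\pi_\kappa)$.
\State Return $\hat\pi_\star:=\hat\pi_{\hat\kappa}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\Pi$, $\lambda$ and $\delta$ be as in Section~2.
\begin{enumerate}
\item[(a)] Suppose that $\err(q,\hat q)\le\delta$, and let $\kappa$ be the element of $\mathcal K\cap[m,2m)$. For every $\alpha\in(0,1]$,
\begin{equation}\label{eq:upper}
\E R(\hat\pi_\kappa)\le C\min\bigl\{\delta^2/\lambda,\ \alpha^{-4}\cC_\alpha(\lambda)\bigr\}.
\end{equation}
The same bound holds for $\hat\pi_\star$ provided that $2m\ge\log\log_2(4N)$.
\item[(b)] If $\lambda=0$ or $\lambda\log(1/\tau)\le1/2$, then
\begin{equation}\label{eq:minimax}
c\,\cC(\lambda)\ \le\ \mathcal R_N(\delta,\lambda)\ \le\ C\log^4\bigl(e+\lambda\sqrt N\bigr)\,\cC(\lambda).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:holder}
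Let $K=2$, $\cX=[0,1]^d$ and $\lambda\le1/3$. Let $\Pi$ consist of the policies for which $\pi(1\mid\cdot)-1/2$ is bounded in absolute value by $1/4$ and lies in the unit H\"older ball of smoothness $\gamma$. Put $p=d/\gamma$. With constants that also depend on $d$ and $\gamma$,
\begin{equation}
\mathcal R_N(\delta,\lambda)\asymp
\begin{cases}
\min\bigl\{\delta^2/\lambda,\ \delta^{1-2/p}N^{-1/p}\bigr\},&p>2,\\[2pt]
\min\bigl\{\delta^2/\lambda,\ \lambda^{-(2-p)/(2+p)}N^{-2/(2+p)},\ N^{-1/2}\bigr\},&p<2.
\end{cases}
\end{equation}
\end{corollary}

\begin{remark}
In the setting of (b), the minimax regret has exact order $\cC(\lambda)$ if $\lambda\le N^{-1/2}$, if the growth condition holds, or if $\cC(\lambda)\asymp\delta^2/\lambda$. In particular, for every policy class,
\[
\mathcal R_N(\delta,0)\asymp\delta\,\omega_{\lceil N\delta^2\rceil}(\infty).
\]
This identifies the policy factor that should multiply the environment error.
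\end{remark}

\begin{remark}
For $p>2$, the usual bounds are $\min\{\delta,\delta^2/\lambda\}$ for the plug-in policy and $N^{-1/p}$ for empirical maximization over $\Pi$. Take $p=4$, $\delta=N^{-1/8}$ and fixed $\lambda>0$. Both bounds equal $N^{-1/4}$, and the product of $\delta$ with the classical estimation rate $N^{-1/(2+p)}$ equals $N^{-7/24}$. The minimax regret is the smaller $N^{-5/16}$.

The corollary also limits what any debiasing method can do. For $p>2$, regret $O(N^{-1/2})$ is uniformly attainable if and only if $\delta^2=O(\lambda N^{-1/2}+N^{-1})$. This threshold does not depend on $p$, and the plug-in policy already meets it.
\end{remark}

\begin{remark}\label{rem:source}
The environment factor of \citet{bibaut2026} is the error of a projected gradient, so their bound and \eqref{eq:upper} cannot be compared term by term. Their output can, however, be added as a candidate in Step~3, if it is computed independently of $P_N^1$. The expected regret is then also at most twice theirs plus $C\min\{\sqrt z,z/\lambda\}$, where $z=\log(|\mathcal K|+2)/N$.
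\end{remark}

\begin{remark}\label{rem:context}
The context law cannot in general be left out of the pilot error. Suppose that contexts are pairs $(x,y)$ with $y\in\{0,1\}^K$, that $Y=y_A$, and that policies may use only $x$. Then $Q$ is known exactly, yet the lower bound in \eqref{eq:minimax} still holds. On the other hand, unlabeled contexts can replace a density estimate. If $\hat q_X$ is the empirical law of $M$ additional independent contexts and $\|Q-\hat Q\|_{q_X}\le\delta$, then (a) holds with $C\omega_M(\infty)$ added to the bound.
\end{remark}

\begin{remark}\label{rem:floor}
For a convex class without a floor, run the algorithm with $H$ replaced by $(1+N^{-2})\sum_a(u_a+N^{-2})\log(u_a+N^{-2})$. Then (a) holds for the original regret, with an extra factor $(1+\lambda\log N)^2$ and an extra term $C\lambda/N$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, we show that $F_\kappa$ contains a good policy and that any subclass of its size is cheap to search. For the lower bound, we distinguish two cases according to the growth of $\omega_m$ beyond a critical radius. We may assume that $\Pi$ has at least two elements. We use three standard facts.
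\begin{enumerate}
\item[(F1)] If centered Gaussian vectors satisfy $\E(U_i-U_j)^2\le\E(V_i-V_j)^2$ for all $i,j$, then $\E\max_j(U_j+b_j)\le\E\max_j(V_j+b_j)$ for all real $b_j$ \citep{vitale2000}.
\item[(F2)] Let $\xi$ be a standard Gaussian or uniform sign vector. If $B=B_1\cup\dots\cup B_M$ has Euclidean diameter at most $D$, then
\[
\E\sup_{b\in B}\langle\xi,b\rangle\le\max_j\E\sup_{b\in B_j}\langle\xi,b\rangle+CD\sqrt{\log M}.
\]
This follows from the concentration of convex Lipschitz functions \citep{boucheron2013}.
\item[(F3)] For independent signs $\xi_j$ and vectors $b_j$ in a normed space, $\E\|\sum_j\xi_jb_j\|^2\le2(\E\|\sum_j\xi_jb_j\|)^2$ \citep{latala1994}.
\end{enumerate}
For finitely supported $\mu$, let $G_\mu$ be the centered linear Gaussian process with $\E G_\mu(h)^2=\|h\|_\mu^2$, and put $w_\mu(B):=\E\sup_{\pi\in B}G_\mu(\pi)$.

\paragraph{Changing the number of points.}
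A replication argument, as in \citet{srebro2010}, gives
\begin{equation}\label{eq:rep}
\sqrt k\,\omega_k(t)\le2\sqrt m\,\omega_m(\sqrt2\,t),\qquad 1\le k\le m.
\end{equation}
Indeed, let $l=\lfloor m/k\rfloor\ge m/(2k)$, and repeat each of $k$ given points $l$ or $l+1$ times to obtain $m$ points. Squared distances grow by at most the factor $(l+1)k/m\le2$. By Jensen's inequality, averaging out the surplus signs can only lower the expected supremum. Each coordinate then carries a sum of $l$ signs, which is a uniform sign times an independent modulus. The modulus has mean at least $\sqrt{l/2}$ by (F3). A second use of Jensen's inequality gives $m\omega_m(\sqrt2t)\ge\sqrt{l/2}\,k\omega_k(t)$, which implies \eqref{eq:rep}.

\paragraph{The envelope costs at most a logarithmic factor.}
Let $\Delta:=\sup_{x,\pi,\pi'}|\pi(x)-\pi'(x)|\in(0,\sqrt2]$. By (F3), $\omega_1(\Delta)\ge\Delta/(2\sqrt2)$. Thus \eqref{eq:rep} gives $\cC(0)=\delta\omega_m(\Delta)\ge\Delta/(8\sqrt N)$. For convex $\Pi$, taking $r=u\Delta$ and using \eqref{eq:scale} shows that $\cC(\lambda)>0$ and that
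\[
\cC(N^{-1/2})\ge\max_{0\le u\le1}(u-12u^2)\,\cC(0)=\cC(0)/48.
\]
Now let $\lambda>0$, $s_0=1/(e+\lambda\sqrt N)$ and $\alpha=1/\log(1/s_0)$. For $s\ge s_0$, \eqref{eq:scale} gives $s^{1-\alpha}\cC(s\lambda)\le e\,\cC(\lambda)$. For $s<s_0$, we have $s^{1-\alpha}\cC(s\lambda)\le48s_0^{1-\alpha}\cC(s_0\lambda)$, because $s_0\lambda\le N^{-1/2}$. Hence $\cC_\alpha(\lambda)\le48e\,\cC(\lambda)$. Since also $\cC_1(0)=\cC(0)$, the upper bound in (b) follows from (a).

\paragraph{Choice of scales.}
Fix $\alpha\in(0,1]$, write $\cC_\alpha=\cC_\alpha(\lambda)$, and set
\[
U:=\min\{\delta^2/\lambda,\ \alpha^{-4}\cC_\alpha\},\qquad
\epsilon:=2\cC_\alpha/\delta,\qquad
\be:=C_1\alpha^{-2}\epsilon,
\]
where $C_1\ge1$ is chosen below. Let $r:=\sqrt{\cC_\alpha/\lambda}$ if $\lambda>0$, and $r:=2$ if $\lambda=0$. Then
\begin{equation}\label{eq:env}
\omega_m(t)\le\epsilon\max\{1,t/r\}^{1-\alpha/2},\qquad t>0.
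\end{equation}
This is immediate for $\lambda=0$. Otherwise, with $u=\max\{1,t/r\}$, the definitions give $\delta\omega_m(t)\le\cC_\alpha(s^{\alpha-1}+su^2)$ for all $s\in(0,1]$, and we take $s=u^{-2/(2-\alpha)}$.

Substituting the definitions of $r$ and $\be$ also shows that
\begin{equation}\label{eq:easy}
r<\be\quad\Longrightarrow\quad\min\{\delta,\delta^2/\lambda\}\le CU.
\end{equation}
Elementary bounds will suffice in that case. In the next four paragraphs we assume $\be\le r$.

\paragraph{Partitions in supremum norm.}
Fix $s\in[12\sqrt K\epsilon,r]$. For $t\ge s$, put
\[
v(t):=128K\,m\epsilon^2s^{-2}(s/t)^\alpha<m.
\]
Fix $\bx\in\cX^n$ and view policies as vectors in $\mathbb R^{nK}$. Let $B\subset\Pi$ have $\ell_\infty$ diameter at most $t$, so that its $j$th coordinate lies in some interval $[z_j-t/2,z_j+t/2]$. Give $\pi$ the label $+$ at $j$ if $\pi_j\ge z_j+t/4$, the label $-$ if $\pi_j\le z_j-t/4$, and no label otherwise. Say that $B'\subset B$ shatters a set of coordinates if the labels of its members realize every sign pattern there.

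Suppose that $B$ shatters $k$ coordinates, where $1\le k\le m$. List their contexts with repetition. On this list $B$ has $L^2$ diameter at most $\sqrt Kt$. Averaging out the signs of the other actions gives $\omega_k(\sqrt Kt)\ge t/4$. By \eqref{eq:rep}, \eqref{eq:env} and $s\le r$,
\[
\sqrt k\,t/4\le2\sqrt{2Km}\,\epsilon\,(t/s)^{1-\alpha/2},
\]
that is, $k\le v(t)$. In particular no set of size $m$ is shattered, so every shattered set has size at most $v:=v(t)$. We count these sets with the inequality $\sum_{i\le v}\binom{nK}{i}\le(e+enK/v)^v$, valid for all real $v>0$.

We now follow \citet{alon2021}. Let $S(B')$ be the number of sets shattered by $B'$, and let $B'_{j,\pm}$ consist of the members of $B'$ with label $\pm$ at $j$. Then
\[
S(B'_{j,+})+S(B'_{j,-})\le S(B').
\]
Indeed, a set shattered by either part omits $j$ and is shattered by $B'$, and a set shattered by both is still shattered by $B'$ after $j$ is added.

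Given $\pi\in B$, start from $B'=B$ and visit the coordinates in order. At $j$, predict the sign whose part has the larger value of $S$, breaking ties by a fixed rule. If $\pi$ has the opposite label, record that label and replace $B'$ by the corresponding part. Otherwise record the prediction and keep $B'$. Each replacement retains $\pi$ and at least halves $S(B')$, so there are at most $v\log_2(e+enK/v)$ replacements. Their positions determine the record. Hence there are at most $\exp\{2v\log^2(e+enK/v)\}$ records. A record never contradicts a label, so policies with the same record differ by at most $3t/4$ in every coordinate.

Apply this refinement at the scales $(4/3)^jt$, starting from a scale above $1$ and ending with $j=1$. Since $v((4/3)^jt)=(3/4)^{\alpha j}v(t)$ and $\sum_j(3/4)^{\alpha j}(1+\alpha j)^2\le C/\alpha$, we obtain a partition of $\Pi$ into sets of $\ell_\infty$ diameter at most $t$ on $\bx$, with log-cardinality at most
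\begin{equation}\label{eq:sup}
C\alpha^{-1}v(t)\log^2\bigl(e+n/v(t)\bigr).
\end{equation}

\paragraph{Partitions in $L^4$.}
For a suitable $C_1$, we claim the following.
\begin{quote}
(P) For every probability measure $\mu$ and every $t\in[\be,r]$, the class $\Pi$ has a partition into at most $\exp(m\be^2/t^2)$ sets of $L^4(\mu)$ diameter at most $t$.
\end{quote}
Keep $s$ as above. For $i\ge1$, call $\pi,\pi'$ $i$-separated if $\mu\{|\pi-\pi'|_\infty>2^is\}>32^{-i}$. Suppose that $M\ge2$ policies are pairwise $i$-separated, and draw $n=\lceil2\cdot32^i\log M\rceil$ points from $\mu$. By a union bound, with positive probability all pairs are more than $2^is$ apart in $\ell_\infty$ on these points. By \eqref{eq:sup}, the ratio $y=\log M/v(2^is)$ then satisfies
\[
y\le C\alpha^{-1}\log^2(e+3\cdot32^iy)\le C\alpha^{-1}(i^2+\sqrt y).
\]
Hence $y\le C(\alpha^{-1}i^2+\alpha^{-2})$.

For each $i$, take a maximal $i$-separated family and assign to each policy a member from which it is not $i$-separated. Group together the policies whose assignments agree for all $i$. The logarithm of the number of groups is at most
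\[
Cv(s)\sum_{i\ge1}2^{-\alpha i}(\alpha^{-1}i^2+\alpha^{-2})\le C\alpha^{-4}m\epsilon^2/s^2.
\]
Two policies in one group satisfy $\mu\{|\pi-\pi'|_\infty>2^{i+1}s\}\le2\cdot32^{-i}$ for all $i\ge1$. Since $\sum_i16^i32^{-i}<\infty$, their $L^4(\mu)$ distance is at most $C_0s$, where $C_0\ge1$ depends only on $K$. Taking $s=t/C_0$ and $C_1$ large proves (P).

\paragraph{Gaussian width on $m$ points.}
If $\bx\in\cX^m$ and $B\subset\Pi$ has $L^4(\bx)$ diameter at most $r$, then
\begin{equation}\label{eq:gauss}
w_{\bx}(B)\le C\sqrt m\,\epsilon.
\end{equation}
We adapt the proof of the multiplier inequality \citep[Section~2.9]{vaart1996}. Write $\sqrt m\,G_{\bx}(\pi)=\sum_{i,a}\sigma_{ia}|g_{ia}|\pi(a\mid x_i)$, with independent standard Gaussian $g_{ia}$. The expected supremum over $\sigma$ is convex and even in each coefficient, so it does not decrease when $|g_{ia}|$ is replaced by $|g_i|_\infty$. With $I_u=\{i:|g_i|_\infty>u\}$, this gives
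\[
\sqrt m\,w_{\bx}(B)\le\int_0^\infty\E\sup_{\pi\in B}\sum_{i\in I_u}\langle\sigma_i,\pi(x_i)\rangle\,du.
\]
Condition on $I_u$, and let $k=|I_u|\ge1$. On these $k$ points the $L^4$ diameter of $B$, and hence its $L^2$ diameter, is at most $r(m/k)^{1/4}$. By \eqref{eq:rep} and \eqref{eq:env}, the conditional expectation is at most $2\sqrt2\,m\epsilon(k/m)^{1/4}$. Finally, $\E(|I_u|/m)^{1/4}\le\Pr(|g_1|_\infty>u)^{1/4}$, which is integrable in $u$.

\paragraph{Gaussian width of a small subclass under any measure.}
Let $\mu$ be finitely supported, and let $F\subset\Pi$ have $\log|F|\le4m$ and $L^4(\mu)$ diameter at most $r$. We show that
\begin{equation}\label{eq:key}
w_\mu(F)\le C\sqrt m\,\be.
\end{equation}
Put $u_j=2^{-j}r/\be$, and let $j_0$ be the last index with $u_{j}\ge1$. Intersecting the partitions from (P) gives nested partitions $\mathcal A_0=\{F\},\mathcal A_1,\dots,\mathcal A_{j_0}$ of $F$, where the cells of $\mathcal A_j$ have $L^4(\mu)$ diameter at most $u_j\be$. Let $\mathcal A_{j_0+1}$ consist of singletons. Since $u_{j_0}<2$,
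\[
\log|\mathcal A_{j+1}|\le16m/u_j^2,\qquad 0\le j\le j_0.
\]

Draw $\bx\sim\mu^{\otimes m}$. For $0\le j\le j_0$, set $b_j=u_j^{8/7}\be$ and
\[
Z_j:=\max_{\pi,\pi'\in F}\int\min\{|\pi-\pi'|^2,b_j^2\}\,d(\mu-\bx)\ \ge0.
\]
To bound $\E Z_j$, symmetrize, condition on $\bx$, and apply (P) to the measure $\bx$ at the scale $s_j=u_j^{4/7}\be\in[\be,r]$. The map $h\mapsto\min\{|h|^2,b_j^2\}$ is $2b_j$-Lipschitz and bounded by $b_j^2$. Replacing $\pi,\pi'$ by representatives of their cells and using the maximal inequality for a finite class gives
\[
\E Z_j\le C\bigl(b_js_j+b_j^2\be/s_j\bigr)\le Cu_j^{12/7}\be^2.
\]
Suppose that $\pi,\pi'$ share a cell of $\mathcal A_j$. From $|h|^2\le\min\{|h|^2,b_j^2\}+|h|^4/b_j^2$ we get
\begin{equation}\label{eq:dist}
\|\pi-\pi'\|_\mu^2\le\|\pi-\pi'\|_{\bx}^2+\eta_j^2,
\qquad\eta_j^2:=Z_j+u_j^{12/7}\be^2,
\end{equation}
and $\E\eta_j\le Cu_j^{6/7}\be$.

Now fix $\bx$. Attach an independent standard Gaussian to each cell at each level. Let $\Gamma(\pi)=\sum_{j=0}^{j_0}\eta_jg_{j+1}(\pi)$, where $g_{j+1}(\pi)$ is the variable attached to the cell of $\mathcal A_{j+1}$ containing $\pi$. If $j$ is the last level at which $\pi\ne\pi'$ share a cell, then $\Gamma(\pi)-\Gamma(\pi')$ has variance at least $2\eta_j^2$. By \eqref{eq:dist}, the increments of the independent sum $G_{\bx}+\Gamma$ dominate those of $G_\mu$. So (F1) gives, for every $B\subset F$,
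\[
w_\mu(B)\le w_{\bx}(B)+C\sqrt m\sum_{j\le j_0}\eta_j/u_j.
\]
Use (P) once more to split $F$ into at most $\exp(m\be^2/r^2)$ sets $B$ of $L^4(\bx)$ diameter at most $r$. Apply \eqref{eq:gauss} to each, and combine them by (F2), recalling that $F$ has $L^2(\mu)$ diameter at most $r$. This yields
\[
w_\mu(F)\le C\sqrt m\Bigl(\be+\sum_{j\le j_0}\eta_j/u_j\Bigr).
\]
Taking the expectation over $\bx$ proves \eqref{eq:key}, because $\sum_{j\le j_0}u_j^{-1/7}$ is a bounded geometric sum.

\paragraph{Empirical maximization over a small subclass.}
We no longer assume $\be\le r$. Let $F\subset\Pi$ be fixed with $\log|F|\le2m$, and let $\hat\pi$ maximize the estimated value over $F$ on a split $P_N$. We claim that
\begin{equation}\label{eq:erm}
\E R(\hat\pi)\le2\min_{\pi\in F}R(\pi)+CU.
\end{equation}
Put $F'=F\cup\{\pi_\star\}$, $h_\pi=\pi-\pi_\star$, and
\[
\ell_\pi:=-\frac{h_\pi(A\mid X)}{\pi_b(A\mid X)}Y+\lambda\{H(\pi(X))-H(\pi_\star(X))\}.
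\]
Then $P\ell_\pi=R(\pi)$, and $\hat\pi$ minimizes $P_N\ell_\pi$ over $F$. Consequently
\[
\E R(\hat\pi)\le2\min_FR+\E\max_{F'}(P-2P_N)\ell_\pi.
\]
Since $H$ is $1$-strongly convex on the simplex, the optimality of $\pi_\star$ gives
\begin{equation}\label{eq:curv}
R(\pi)\ge\tfrac\lambda2\|h_\pi\|_{q_X}^2.
\end{equation}
With $f_\pi=2\ell_\pi-\frac\lambda4|h_\pi|^2$, it follows that
\[
(P-2P_N)\ell_\pi\le(P-P_N)f_\pi-\tfrac\lambda4(P+P_N)|h_\pi|^2.
\]
We symmetrize with a ghost sample, keeping the quadratic term as in \citet{liang2015}. The expected maximum of the right side is at most
\[
2\,\E\max_{F'}\Bigl\{\frac1N\sum_{i=1}^N\xi_if_\pi(X_i,A_i,Y_i)-\tfrac\lambda4P_N|h_\pi|^2\Bigr\},
\]
where the $\xi_i$ are independent signs. By Jensen's inequality, we may replace them by standard Gaussians divided by their mean modulus. Moreover, $|f_\pi-f_{\pi'}|\le C|\pi(X)-\pi'(X)|$. Conditioning on the data and applying (F1), we see that it suffices to prove, for a constant $b$ and every finitely supported $\mu$,
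\[
O:=\E\max_{F'}\bigl\{bN^{-1/2}G_\mu(h_\pi)-\lambda\|h_\pi\|_\mu^2\bigr\}\le CU.
\]

The Gaussian moment generating function gives
\begin{equation}\label{eq:finite}
O\le\min\Bigl\{2b\sqrt{\frac{\log|F'|}{N}},\ \frac{b^2\log|F'|}{2N\lambda}\Bigr\}\le C\min\{\delta,\delta^2/\lambda\}.
\end{equation}
By \eqref{eq:easy}, this settles the case $r<\be$. Suppose that $\be\le r$. It remains to show $O\le C\alpha^{-4}\cC_\alpha$. If $\lambda=0$, then $r=2$, and \eqref{eq:key} applied to $F'$ gives $O\le C\delta\be\le C\alpha^{-2}\cC_\alpha$.

If $\lambda>0$, split $F'$ by (P) into at most $e^\Lambda$ cells $B$ of $L^4(\mu)$ diameter at most $r$, where $\Lambda=m\be^2/r^2$. Pick $\pi_B\in B$. For $\pi\in B$, we have $\|h_\pi\|_\mu^2\ge\frac12\|h_{\pi_B}\|_\mu^2-r^2$. Bound the maximum over the representatives as in \eqref{eq:finite}. Bound the maximum of $G_\mu$ over the sets $B-\pi_B$ by \eqref{eq:key} and (F2). Then
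\[
O\le\frac{b^2\Lambda}{N\lambda}+\lambda r^2+\frac{Cb}{\sqrt N}\bigl(\sqrt m\,\be+r\sqrt\Lambda\bigr)
\le C\Bigl(\frac{\delta^2\be^2}{\cC_\alpha}+\cC_\alpha+\delta\be\Bigr)\le C\alpha^{-4}\cC_\alpha.
\]
This proves \eqref{eq:erm}.

\paragraph{The trust-region step.}
Let $\kappa\in[m,2m)$, let $\bar\pi$ be an anchor whose trust region contains $\pi_\star$, and put $\pi'=T_\kappa(\bar\pi)$ and $h=\pi_\star-\pi'$. Write $\nu=dq_X/d\hat q_X$. Since $J_\lambda(\hat q,\pi')\ge J_\lambda(\hat q,\pi_\star)$,
\begin{align}
R(\pi')&\le\int(\nu-1)\bigl\{\langle Q,h\rangle-\lambda H(\pi_\star)+\lambda H(\pi')\bigr\}\,d\hat q_X+\int\langle Q-\hat Q,h\rangle\,d\hat q_X\nonumber\\
&\le C\delta\|h\|_{\hat q_X}.\label{eq:step}
\end{align}
Also, $|h|\le\sqrt2$ gives $\|h\|_{\hat q_X}^2\le\|h\|_{q_X}^2+\sqrt2\,\delta\|h\|_{\hat q_X}$, so $\|h\|_{\hat q_X}\le\|h\|_{q_X}+\sqrt2\,\delta$. Together with \eqref{eq:curv} and $\lambda\le1$, this yields $R(\pi')\le C\min\{\delta,\delta^2/\lambda\}$.

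If $\be\le r$, then (P) at scale $\be$ gives $\rho_\kappa\le2\be$. Hence $\|h\|_{\hat q_X}\le4\be$ and $R(\pi')\le C\delta\be$. In view of \eqref{eq:easy}, we have $\min_{F_\kappa}R\le CU$ in either case. Now \eqref{eq:erm} gives \eqref{eq:upper}. For $\hat\pi_\star$, condition on $P_N^0$ and apply \eqref{eq:erm} to the at most $\log_2(4N)\le e^{2m}$ candidates of Step~3. This proves (a).

\paragraph{The critical radius for the lower bound.}
Write $\omega=\omega_m$ and $s=\eta\delta$. The constants $\eta\le1/(8\sqrt K)$ and $L\ge1$ are fixed at the end of the proof. We now redefine $r$. If $\lambda=0$, put $r=\infty$, so that $s\omega(r)=\eta\,\cC(0)$. If $\lambda>0$, define $r$ by $\lambda r^2=\sup_t\{s\omega(t)-\lambda t^2\}$. Then
\begin{equation}\label{eq:crit}
\eta^2\cC(\lambda)\le\lambda r^2\le s\omega(r)\le2\lambda r^2.
\end{equation}
The first inequality follows from $\omega(\eta t)\ge\eta\omega(t)$, and the last from taking $t=r$. For the middle one, \eqref{eq:scale} gives $\omega(t)\le\omega(r)\max\{1,t/r\}$, so that $\lambda r^2\le\max\{s\omega(r),\ s^2\omega(r)^2/(4\lambda r^2)\}$. It therefore suffices to prove $\mathcal R_N(\delta,\lambda)\ge c\,s\omega(r)$.

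Both constructions below use a known context law $\bx\in\cX^m$ and Bernoulli rewards. We let the learner see independent rewards for all $K$ actions, from which the logged data can be simulated. For $\pi_0\in\Pi$, put $Q_{\pi_0}=3/4+\lambda\log\pi_0$, or $Q_{\pi_0}=3/4$ if $\lambda=0$. Its entries lie in $[1/4,3/4]$. Under this mean reward the regularized value of $\pi$ is $3/4-\lambda\KL(\pi,\pi_0)$, where $\KL$ is the Kullback--Leibler divergence averaged over $\bx$. For $\lambda>0$,
\begin{equation}\label{eq:kl}
\tfrac12\|\pi-\pi_0\|_{\bx}^2\le\KL(\pi,\pi_0)\le\tau^{-1}\|\pi-\pi_0\|_{\bx}^2.
\end{equation}

\paragraph{Lower bound when the complexity keeps growing.}
Suppose that $\omega(Lr)>3\omega(r)$, which forces $\lambda>0$. Choose $\bx$ and a set $B$ of diameter at most $Lr$ whose Rademacher average exceeds $3\omega(r)$. Let $\pi_1,\dots,\pi_M$ be a maximal subset of $B$ with pairwise distances above $r/2$. It induces a partition of $B$ into $M$ sets of diameter at most $r$. By (F2), $2\omega(r)\le CLr\sqrt{\log M/m}$. Hence $M\ge2$ and, by \eqref{eq:crit},
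\[
\log M\ge cN\lambda^2r^2/L^2.
\]

For $\theta\in(0,1]$, put $\pi_j'=\pi_1+\theta(\pi_j-\pi_1)\in\Pi$. Take the mean rewards $Q_{\pi_j'}$ as hypotheses and $(\bx,Q_{\pi_1})$ as pilot. The pilot error is at most $\lambda\theta Lr/\tau$. Since $\omega(r)\le\sqrt Kr$, \eqref{eq:crit} gives $\lambda r\le\delta$, so this error is at most $\delta$ when $\theta\le\tau/L$.

The mutual information between a uniform index $j$ and the data is at most $CN(\lambda\theta Lr/\tau)^2$. This is at most $\frac14\log M$ if $\theta$ is a small enough constant. By Fano's inequality, every test of $j$ then errs with probability at least $1/10$. Applying this to the nearest hypothesis shows that every estimator is at distance at least $\theta r/4$ from $\pi_j'$ with that probability. By \eqref{eq:kl} and \eqref{eq:crit}, its Bayes regret is at least $\lambda\theta^2r^2/320\ge c\,s\omega(r)$.

\paragraph{Lower bound when the complexity levels off.}
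Suppose that $\omega(Lr)\le3\omega(r)$. Then
\begin{equation}\label{eq:flat}
\omega(t)\le3\omega(r)\max\{1,t/(Lr)\},\qquad t>0,
\end{equation}
by \eqref{eq:scale} if $\lambda>0$ and trivially if $\lambda=0$. Choose $\bx$ and a set $B$ of diameter at most $r$ whose Rademacher average is at least $\omega(r)/2$. Fix $\pi_0\in B$ and take $(\bx,Q_{\pi_0})$ as pilot.

Draw a uniform array $\sigma\in\{\pm1\}^{m\times K}$. Each observation is generated by drawing $I$ uniformly from $[m]$, setting $X=x_I$, and drawing rewards with mean vector $Q_{\pi_0}(x_I)+s\sigma_I$. We also reveal $I$. If a context is repeated in $\bx$, its mean reward is the average over its indices. In every case the pilot error is at most $\sqrt Ks\le\delta$. The gain of $\pi$ over $\pi_0$ is
\[
D_\sigma(\pi):=\frac sm\sum_{i=1}^m\langle\sigma_i,(\pi-\pi_0)(x_i)\rangle-\lambda\KL(\pi,\pi_0).
\]
If $\lambda=0$, then $\E\sup_\Pi D_\sigma\ge s\omega(r)/2$. If $\lambda>0$, restrict the supremum to $\pi_0+(\tau/4)(B-\pi_0)$. By \eqref{eq:kl} and \eqref{eq:crit},
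\begin{equation}\label{eq:oracle}
\E\sup_\Pi D_\sigma\ge\frac\tau8s\omega(r)-\frac\tau{16}\lambda r^2\ge\frac\tau{16}s\omega(r).
\end{equation}

It remains to bound the gain of an estimator $\hat\pi$. Condition on the sampled indices, and let $n_i$ be the number equal to $i$. The rewards for the pair $(i,a)$ have one of two laws, according to $\sigma_{ia}$. By Pinsker's inequality, these laws are at total variation distance $v_{ia}\le Cs\sqrt{n_i}$. Write each as a mixture that gives weight $1-v_{ia}$ to a common component, and generate the data using independent mixture indicators.

Let $S$ be the set of $i$ for which some action does not use its common component. Then $S$ is independent of $\sigma$, and $z:=|S|/m$ satisfies $\E z\le Cs\sqrt{3N/m}\le C\eta$. Given the data, the indicators and $(\sigma_i)_{i\in S}$, the remaining signs are still uniform. They therefore contribute nothing to $\E D_\sigma(\hat\pi)$. By \eqref{eq:kl},
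\[
\E D_\sigma(\hat\pi)\le\E\sup_{h\in\Pi-\pi_0}\Bigl\{sW(h)-\tfrac\lambda2\|h\|_S^2\Bigr\},
\]
where $W(h)=\frac1m\sum_{i\in S}\langle\sigma_i,h(x_i)\rangle$ and $\|h\|_S^2=\frac1m\sum_{i\in S}|h(x_i)|^2$.

Let $Z=\sup\{W(h):h\in\Pi-\pi_0,\ \|h\|_S\le r\}\ge0$. If $\|h\|_S=t>r$, then $\lambda>0$, and convexity gives $W(h)\le tZ/r$. Maximizing over $t$ and using \eqref{eq:crit}, we find that the supremum in the last display is at most $sZ+sZ^2/\omega(r)$. If $S$ is empty, then $Z=0$. Otherwise \eqref{eq:rep} and \eqref{eq:flat} give
\[
\E[Z\mid S]\le z\,\omega_{|S|}(2r/\sqrt z)\le2\sqrt z\,\omega(2\sqrt2\,r/\sqrt z)\le C(\sqrt z+1/L)\,\omega(r).
\]
The index set of $Z$ contains $0$, so the conditional mean of $\sup|W|$ over that set is at most $2\E[Z\mid S]$. By (F3), $\E[Z^2\mid S]\le8\,\E[Z\mid S]^2$. Since $\sqrt z+1/L\le2$, we conclude that
\[
\E D_\sigma(\hat\pi)\le C(\sqrt\eta+1/L)\,s\omega(r),
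\]
where $C$ depends only on $K$. Fix $\eta$ small and $L$ large so that this is at most half of our lower bound on $\E\sup_\Pi D_\sigma$. The Bayes regret is then at least $c\,s\omega(r)$, which completes the proof of (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
The class has sup-norm entropy at most $Ct^{-p}$ at scale $t$ \citep[Theorem~2.7.1]{vaart1996}. The truncated entropy integral, together with $\omega_m(r)\le\sqrt Kr$, gives the upper bounds in
\[
\omega_m(r)\asymp
\begin{cases}
\min\{r,\ m^{-1/p}\},&p>2,\\
\min\{r,\ r^{1-p/2}m^{-1/2},\ m^{-1/2}\},&p<2.
\end{cases}
\]
Conversely, $k$ disjoint bumps of height $c\min\{r,k^{-1/p}\}$ with arbitrary signs show that $\omega_k(r)\ge c\min\{r,k^{-1/p}\}$. For $p>2$, take $k=m$. For $p<2$, take $k=\min\{m,\lceil r^{-p}\rceil\}$ and use \eqref{eq:rep}.

Maximizing over $r$ shows that $\cC(\lambda)$ has the order stated in the corollary. Since $\lambda\log4\le1/2$, Theorem~\ref{thm:main}(b) gives the lower bound. Theorem~\ref{thm:main}(a) with $\alpha=1$ gives the upper bounds $\delta^2/\lambda$ and $\cC(0)$. For $p<2$, the choice $\alpha=2p/(2+p)$ gives the middle term.
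\end{proof}

\begin{proof}[Proof of Remarks~\ref{rem:source}--\ref{rem:floor}]
Remark~\ref{rem:source} follows from the proof of \eqref{eq:erm}, using the first inequality in \eqref{eq:finite}.

For the first claim of Remark~\ref{rem:context}, let $y$ be the vector of $K$ Bernoulli rewards in either lower bound construction. The learner's information, the policy values and $\omega_m$ are unchanged. The $\chi^2$ divergence between the true and pilot context laws is at most $C$ times the mean squared reward perturbation. So it suffices to decrease $\eta$ and $\theta$.

For the second claim, only the trust-region step changes. Put $\hat\delta=\|Q-\hat Q\|_{\hat q_X}$, so that $\E\hat\delta^2\le\delta^2$. Then
\[
R(\pi')\le\hat\delta\|h\|_{\hat q_X}+E_1,\qquad\|h\|_{\hat q_X}^2\le\|h\|_{q_X}^2+E_2,
\]
where $E_1,E_2$ are suprema over $\Pi$ of centered empirical averages of $C$-Lipschitz functions of $\pi(X)$. Symmetrization and the vector contraction inequality of \citet{maurer2016} bound their means by $C\omega_M(\infty)$. The bounds of order $\delta$ and $\delta\be$ follow as before. The bound of order $\delta^2/\lambda$ follows from $\hat\delta\|h\|_{\hat q_X}\le\hat\delta^2/\lambda+R(\pi')/2+E_2/4$.

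Finally, the proof of (a) uses only that $H$ is $1$-strongly convex and Lipschitz, and its constant is at most quadratic in $1+\lambda\,\mathrm{Lip}(H)$. The function in Remark~\ref{rem:floor} is $1$-strongly convex, has Lipschitz constant at most $C\log(eN)$, and is uniformly within $C/N$ of $H$.
\end{proof}

\end{document}
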